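# An Entropy Threshold Decides When Constrained Beliefs Determine Bayesian Beliefs in Mess3

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an MLP always complete the inference that attention begins? Piotrowski et al. (2025) found that, on Mess3 hidden Markov models, attention computes an additive *constrained belief*, which the MLP then warps into the Bayesian belief. We determine when such a warp exists for infinitely long contexts. Let $\zeta$ be the nontrivial eigenvalue of the hidden chain and $h$ the entropy rate of the tokens. Assume that the process is nondegenerate and that $\zeta$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. Then some readout of the constrained belief attains the Bayes loss if and only if $\zeta^2e^h\le1$. A warp that is correct on every context exists if and only if $|\zeta|<1/2$, with one exceptional process on the boundary. As hidden-state switching becomes slow, the best readout explains exactly half of the variance of the Bayesian belief.

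## 1. Introduction

Piotrowski, Riechers, Filan and Shai (2025) describe a one-layer transformer trained on Mess3 in two stages. Attention adds up a separate correction from each past token, with weight $\zeta^n$ at lag $n$. The MLP then deforms the resulting fractal into the Bayesian belief geometry. They derive the first stage from theory, but observe the second empirically and leave its mathematical properties open.

We ask whether the second stage is possible at all. An MLP cannot separate contexts that attention has merged. For slowly decaying attention the pieces of the intermediate fractal overlap, so some contexts are merged. This alone settles nothing, because a predictor needs only the belief and is free to forget the rest of the context. The question is whether attention can forget without forgetting anything useful. Outside a countable set of decay rates, we show that on Mess3 it cannot.

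**Key contributions.** All results concern nondegenerate Mess3 processes in the long-context limit. The first two assume a *nonresonant* decay rate, a condition met by every rational and every transcendental rate.

1. **A Sharp Threshold for Optimal Prediction.** Geometric attention with rate $\lambda$, followed by an arbitrary readout, can attain the Bayes loss exactly when $\lambda^2e^h\le1$. No genericity assumption is made on the process (Theorem 2).
2. **A Classification of Exact Warps.** The constrained belief determines the Bayesian belief on every context exactly when $|\zeta|<1/2$ or $(x,\alpha)=(1/6,1/2)$ (Theorem 1).
3. **The Exact Cost under Slow Switching.** As $\zeta\to1$, the excess loss has an explicit positive limit, and the best readout of the belief becomes affine (Theorem 3).

## 2. Background

### 2.1 Related Work

**Belief geometry.** Mess3 comes from Marzen and Crutchfield (2017), and Shai et al. (2024) found its belief geometry in transformers. Jurgens and Crutchfield (2021) study overlaps within Bayesian belief geometries. We study whether one geometry is a function of the other.

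**Linear memory.** Geometric sums of token embeddings have long served as fractal codes for the past (Tiňo and Dorffner, 2001). Eberhard et al. (2025) analyze them as memory traces, including the elementary separation at rates below $1/2$. Zhao et al. (2026) construct linear filters that are exact for deterministic hidden dynamics and decode consistently for nearly deterministic dynamics. These works give sufficient conditions. We give a condition that is also necessary, against every readout.

**Overlapping self-similar measures.** Dimension theory describes when a geometric sum loses information about its digits (Feng and Hu, 2009; Hochman, 2015; Kittle and Kogler, 2025). OpenAI (2026) and Kittle and Kogler (2026) recently removed the separation hypothesis on the line, and the latter also report a planar extension. The sufficiency half of Theorem 2 belongs to this theory. Necessity requires more, since losing digits need not mean losing the belief. For it we prove a rigidity statement (Proposition 1) and a conditional version of Kittle and Kogler's argument (Proposition 2).

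### 2.2 Full and Constrained Beliefs

Hidden states $S_t$ and tokens $Z_t$ take values in $\{0,1,2\}$. The stationary chain moves to each other state with probability $x$. The new state emits its own label with probability $\alpha$ and each other label with probability $\beta=(1-\alpha)/2$. Throughout, the process is **nondegenerate**:
$$0<x\le\tfrac12,\qquad 0<\alpha<1,\qquad x\ne\tfrac13,\qquad \alpha\ne\tfrac13 .$$
The excluded values $1/3$ give independent tokens. Put $\zeta=1-3x$, $\varepsilon=\alpha-\beta$ and $\rho=\alpha/\beta$. Write $\pi$ for the uniform row vector and $e_a$ for the unit row vectors.

The transition matrix is $T=\zeta I+(1-\zeta)\mathbf 1\pi$. Let $E_a$ be diagonal, with $\alpha$ in position $a$ and $\beta$ elsewhere. The Bayesian belief $B_t=\Pr(S_t\mid Z_{\le t})$ satisfies
$$B_t=F_{Z_t}(B_{t-1}),\qquad F_a(\eta)=\frac{\eta TE_a}{\eta TE_a\mathbf 1}.$$
Products of two matrices $TE_a$ are positive. By Birkhoff contraction, the belief is therefore a continuous function of the infinite context, with positive entries. The next token has law $\pi+\varepsilon\zeta(B_t-\pi)$.

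The constrained belief of Piotrowski et al. is
$$\pi+\sum_{n\ge0}\big[\Pr(S_t\mid Z_{t-n})-\pi\big]=\pi+\varepsilon\sum_{n\ge0}\zeta^n(e_{Z_{t-n}}-\pi).$$

## 3. Methodology

**Attention summary.** Let $\omega=e^{2\pi i/3}$. For real $\lambda$ with $0<|\lambda|<1$, define
$$X_t=\sum_{n\ge0}\lambda^n\omega^{Z_{t-n}}\in\mathbb C,\qquad \chi=\log(1/|\lambda|).$$
At $\lambda=\zeta$ this is the constrained belief in other affine coordinates. We call $\lambda$ **nonresonant** if it is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. We abbreviate $X=X_0$ and $B=B_0$.

**Readouts.** Entropies are in nats, and $h=H(Z_1\mid Z_{\le0})$ is the Bayes loss. The least excess cross-entropy of any measurable readout of $X$ is
$$\Delta=H(Z_1\mid X)-h .$$
The next-token law determines $B$. Hence $\Delta=0$ if and only if $B=g(X)$ almost surely for some measurable $g$.

**Words.** Words list the most recent token first, so $W_n=(Z_0,\dots,Z_{1-n})$. For a word $w$ of length $n$, set
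$$b_w=\sum_{k<n}\lambda^k\omega^{w_k},\qquad f_w(y)=b_w+\lambda^ny,\qquad F_w=F_{w_0}\circ\dots\circ F_{w_{n-1}}.$$
Then $X=f_{W_n}(X_{-n})$ and $B=F_{W_n}(B_{-n})$. For a given length, $b_w$ determines each sum $\sum_k\lambda^k1[w_k=a]$. It therefore determines $w$ when $\lambda$ is nonresonant.

Let $\Gamma$ be the countable group of projective maps generated by the $F_a$. We represent its elements by real matrices of determinant one.

**Resolution.** Let $[y]_n$ be the cell containing $y$ in the square grid of side $|\lambda|^n$. We use two facts repeatedly. Points within $O(|\lambda|^n)$ of each other determine each other's cells up to boundedly many choices. Also, the tokens before and after any time share at most $\log3$ of information, since they are independent given one hidden state. Constants may depend on $x,\alpha,\lambda$.

## 4. Results

### 4.1 Exact warps stop at $|\zeta|=1/2$

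An *exact warp* is a function $g$ with $B=g(X)$ on every infinite context. Such a $g$ is continuous, because $X$ and $B$ are continuous on a compact space.

**Theorem 1.** *Let $\lambda=\zeta$ be nonresonant. An exact warp exists if and only if $|\zeta|<1/2$ or $(x,\alpha)=(1/6,1/2)$.*

We need three properties of Bayesian updates, proved in Appendix A.

**Lemma 1.**

*(a) No nonempty finite family of proper nonzero subspaces of $\mathbb R^3$ is permuted by both $F_0$ and $F_1$.*

*(b) There are $C,\kappa>0$ such that $\Pr(F_{W_n}\xi\in L)\le Ce^{-\kappa n}$ for all $n$, all projective points $\xi$ and all projective lines $L$.*

*(c) Almost surely, no element of $\Gamma$ other than the identity fixes $B$.*

*Proof of Theorem 1.* Every nonzero difference $\omega^a-\omega^b$ has modulus $\sqrt3$. If $|\zeta|<1/2$, the first difference between two contexts outweighs all later ones, so $X$ is injective. The case $|\zeta|=1/2$ is computed in Appendix A.

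Suppose $\zeta>1/2$ and $g$ exists. Contexts over $\{0,1\}$ map onto a segment $\Lambda$. The span of $g(\Lambda)$ is invariant under $F_0$ and $F_1$, so $g(\Lambda)$ lies in no line. Every subsegment contains some $f_w(\Lambda)$, so its image under $g$ is connected and lies in no line. Only the identity projective map can fix such a set pointwise.

By pigeonhole, two distinct words $w,w'\in\{0,1\}^n$ give
$$t=\zeta^{-n}(b_w-b_{w'}),\qquad 0<|t|\le C(2\zeta)^{-n}.$$
Since $f_w(y)=f_{w'}(y+t)$, we have $g(y+t)=\gamma g(y)$ whenever $y,y+t\in\Lambda$, where $\gamma=F_{w'}^{-1}F_w$. For large $n$ and $u\in\{0,1\}^k$ with $k\le2$, it follows that
$$g(y+t/\zeta^k)=F_u^{-1}\gamma F_u\,g(y)$$
on a subsegment. Thus $F_u^{-1}\gamma F_u$ depends only on $k$.

Consequently $\gamma$ and $\tilde\gamma=F_0^{-1}\gamma F_0$ both commute with $F_0F_1^{-1}=\operatorname{diag}(\rho,\rho^{-1},1)$, so both are diagonal. The relation $\gamma F_0=F_0\tilde\gamma$ reads $T_{ij}\gamma_j=\tilde\gamma_iT_{ij}$, which forces $\gamma=\mathrm{id}$. So $g$ has arbitrarily small periods on $\Lambda$ and is constant there, a contradiction. ∎

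### 4.2 Optimal prediction survives up to an entropy threshold

A readout trained on cross-entropy may fail on a null set of contexts. This allows it to go further than an exact warp.

**Theorem 2.** *For every nondegenerate Mess3 process and every nonresonant $\lambda$, the following are equivalent:*

1. *$\Delta=0$;*
2. *$X$ determines the whole context almost surely;*
3. *$\lambda^2e^h\le1$, that is, $h\le2\chi$.*

Since $H(\alpha,\beta,\beta)\le h\le\log3$, the two theorems classify the following published settings at $\lambda=\zeta$.

| Setting | $\zeta$ | Exact warp | Excess loss |
|---|---|---|---|
| $x=0.15$ (Piotrowski et al.) | $0.55$ | none | $\Delta=0$ |
| $x=0.5$ (Piotrowski et al.) | $-0.5$ | none | $\Delta=0$ |
| $x=0.05,\ \alpha=0.85$ (Shai et al.) | $0.85$ | none | $\Delta>0$ |

In the last row, $h>0.52$ and $2\chi<0.33$. Sections 4.3–4.5 prove Theorem 2.

### 4.3 Attention retains at most $2\chi$ nats per token

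The following is a form of the projection-entropy calculus of Feng and Hu (2009).

**Lemma 2.** *For every $\lambda$ there is $D\le\min(h,2\chi)$ such that*
$$H([X]_n)=nD+o(n),\quad I(W_n;X)=nD+o(n),\quad I(W_n;X\mid[X]_n)=o(n).\tag{1}$$
*If $D=h$, then $X$ determines the context almost surely.*

*Proof.* Put $a_n=H([X]_n)$ and $D=\liminf a_n/n$. Counting cells gives $D\le2\chi$. Given $W_n$, the cells $[X]_N$ and $[X_{-n}]_{N-n}$ determine each other up to boundedly many choices. Hence
$$I(W_n;[X]_N)\le a_N-a_{N-n}+O(1).$$
Now $\liminf_N(a_N-a_{N-n})\le nD$. Lower semicontinuity of mutual information gives $I(W_n;X)\le nD+O(1)$. Conversely,
$$a_n=I(W_n;[X]_n)+O(1)\le I(W_n;X)+O(1).$$
These bounds give (1), and $H(W_n)=nh+o(n)$ gives $D\le h$.

Apply the chain rule to $H(W_n\mid X)$ and condition the term for $Z_{-k}$ further on $S_{-k}$. This yields $H(W_n\mid X)\ge nH(Z_0\mid X,S_0)$. If $D=h$, then $Z_0$ is a function of $(X,S_0)$. Every value of $S_0$ has positive probability given the context, so $Z_0$ is a function of $X$. Recover $X_{-1}=(X-\omega^{Z_0})/\lambda$ and repeat. ∎

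### 4.4 Recovering the belief requires recovering the update map

A belief is one point in the image of $F_{W_n}$. We show that a readout for that point forces $X$ to encode almost all the information in the map itself. The argument is an entropy version of the commutation argument in Theorem 1.

**Proposition 1.** *If $B=g(X)$ almost surely, then $H(F_{W_n}\mid[X]_n)=o(n)$.*

*Proof.* Fix $c>0$, and put $m=\lfloor cn\rfloor$ and $N=n+m$. Let $W=W_n$, let $U$ be the $m$ tokens preceding $W$, and let $Y=X_{-N}$. Given $(X,U)$, draw an independent copy $W'$ of $W$. Set
$$Y'=Y+\lambda^{-N}(b_W-b_{W'}).$$
Then $(W',U,Y')$ has the law of $(W,U,Y)$, and both triples produce the same $X$.

*The collision reveals little about $U$.* Since $Y$ and $Y'$ are bounded, $|b_W-b_{W'}|=O(|\lambda|^N)$. Therefore
$$H(W'\mid W)\le H(W\mid[b_W]_N)+O(1).$$
Given $U$, the cells $[X]_N$ and $[b_W]_N$ determine each other up to boundedly many choices. Using (1) at length $N$, and then $I(W;U)\le\log3$, we get
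$$\begin{aligned}
H(W'\mid W,U,Y)=H(W\mid X,U)&\ge H(W\mid[X]_N,U)-o(n)\\
&\ge H(W\mid[b_W]_N)-o(n).
\end{aligned}$$
Subtracting gives $I(W';U,Y\mid W)=o(n)$. Both $I(W;U,Y)$ and $I(U;Y)$ are at most $\log3$, so
$$I(U;W,W',Y)\le I(U;Y)+I(W,W';U,Y)=o(n).\tag{2}$$

*Unequal update maps would reveal much about $U$.* Put
$$\gamma=F_{W'}^{-1}F_W,\qquad \gamma'=F_U^{-1}\gamma F_U .$$
Both triples produce the belief $g(X)$, so $g(Y')=\gamma'g(Y)$. By Lemma 1(c), this equation determines $\gamma'$. Thus $(\gamma,\gamma')$ is a function of $(W,W',Y)$.

Fix a value of $(\gamma,\gamma')$ with $\gamma\ne\mathrm{id}$, and take a real eigenvector $\xi$ of $\gamma'$. Then $F_U\xi$ lies in the corresponding eigenspace of $\gamma$, which is proper. By Lemma 1(b), this confines $U$ to a set of prior probability at most $Ce^{-\kappa m}$. Hence
$$I(U;\gamma,\gamma')\ge\Pr(\gamma\ne\mathrm{id})\,(\kappa m-\log C).$$
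Comparison with (2) shows that $\Pr(F_W\ne F_{W'})\to0$.

Fano's inequality now gives $H(F_W\mid X,U)\le H(F_W\mid F_{W'})=o(n)$. Removing $U$ costs at most $cn\log3$. Replacing $X$ by $[X]_n$ costs $o(n)$, by (1). Since $c$ was arbitrary, the proposition follows. ∎

### 4.5 Forgotten tokens fill the plane

The next statement is proved in Appendix B.

**Proposition 2.** *Let $\lambda$ be nonresonant. Take either $G_w=F_w$ for all words, or $G_w=\mathrm{id}$ for all words. If*
$$\limsup_n\tfrac1nH(W_n\mid G_{W_n},[X]_n)>0,$$
*then $H([X]_n\mid G_{W_n})=2\chi n+o(n)$.*

*Proof of Theorem 2.* Statement 2 plainly implies statement 1.

Assume statement 3. If $D<h$, Proposition 2 with $G=\mathrm{id}$ gives $D=2\chi\ge h$, which is absurd. So $D=h$, and Lemma 2 gives statement 2.

Finally, assume statement 1 and suppose $h>2\chi$. By Proposition 1,
$$H(F_{W_n},[X]_n)=H([X]_n)+o(n)\le2\chi n+o(n).\tag{3}$$
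Since $H(W_n)=nh+o(n)$, Proposition 2 applies with $G=F$. Lemma 1(b) gives $H(F_{W_n})\ge\kappa n-O(1)$. Therefore
$$H(F_{W_n},[X]_n)\ge(\kappa+2\chi)n-o(n),$$
contradicting (3). ∎

**A skip connection does not remove the loss.** Suppose a readout of $(X,W_k)$ attains loss $h$. Then $F_{W_k}(B_{-k})$ is a function of $(X_{-k},W_k)$. Any fixed word has positive probability given the earlier tokens, and its update map is injective. So $B_{-k}$ is a function of $X_{-k}$, and $\Delta=0$ already.

**Finite contexts require steep readouts.** Truncating the context to length $d$ moves $X$ by at most $|\lambda|^d/(1-|\lambda|)$. A readout whose logits are $L$-Lipschitz in the maximum norm therefore has loss at least
$$h+\Delta-\frac{2L|\lambda|^d}{1-|\lambda|}.$$
Above the threshold, approaching the Bayes loss requires $L$ of order at least $|\lambda|^{-d}$. At or below it, the optimal logits are a bounded measurable function of $X$. Universal approximation then gives, for each tolerance, one MLP that works at all large $d$.

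**Nonresonance cannot be dropped.** If $\lambda=\zeta$ is resonant, then $\zeta>1/2$ and $f_u=f_{u'}$ for two words with different first letters. By Lemma 1(c), $\Delta=0$ would force $F_u=F_{u'}$. This algebraic condition on $\alpha$ fails near $\alpha=1$, where $F_u(\pi)\to e_{u_0}$. So $\Delta>0$ for all but finitely many $\alpha$. The root $\zeta\approx0.544$ of $\zeta^3+\zeta^2+\zeta=1$ is an example below the threshold.

### 4.6 Slow switching costs half of the belief variance

Theorem 2 does not give the size of $\Delta$. For persistent hidden states we can compute it, without any arithmetic assumption.

**Theorem 3.** *Fix $\alpha$, take $\lambda=\zeta$, and let $x\to0$. Let $Q\sim\mathrm{Dirichlet}(\frac13,\frac13,\frac13)$. Then*
$$\Delta\to\mathbb E\,H\big(\pi+\varepsilon(Q-\pi)\big)-H(\alpha,\beta,\beta)\ \ge\ \tfrac{10}{27}\varepsilon^2,$$
$$\frac{\mathbb E\|B-\mathbb E[B\mid X]\|^2}{\mathbb E\|B-\pi\|^2}\to\frac12 .$$
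*Moreover, $\mathbb E[B\mid X]-V\to0$ in probability, where $V$ is the following affine function of $X$:*
$$V=\pi+\frac{1-\zeta}{\varepsilon}\sum_{n\ge0}\zeta^n(e_{Z_{-n}}-\pi).$$

For $\alpha=0.85$, the limiting excess loss exceeds $0.22$ nats per token.

The proof is in Appendix C. Convergence of $V$ to $Q$ in law is not enough, because a readout might exploit the fine digits of $X$. We show that the Dirichlet limit already exhausts the information budget of Lemma 2.

## 5. Discussion and Conclusion

**Implications for interpretability.** For nonresonant $\zeta$, the two-stage account of Piotrowski et al. is compatible with optimal long-context prediction precisely when $\zeta^2e^h\le1$. Their main experiments lie in this region. Beyond it, a model that approaches the Bayes loss with readouts of bounded slope must use more than the constrained belief and a fixed window of tokens. Faster attention decay is one way to do so.

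The threshold also ignores the sign of $\lambda$. One head with a small positive rate retains everything even when $\zeta<0$. The second head in their analysis is needed for the predicted geometry, but not for retaining the information.

**Limitations and future work.** We treat Mess3 and geometric, token-independent attention, and we report no training experiments. Our theorems do not conflict with good fits at context length ten. Resonant rates are only partly classified, and the size of $\Delta$ just above the threshold remains open.

**Conclusion.** The tokens supply $h$ nats per step, and a planar geometric sum retains at most $2\log(1/|\lambda|)$. On Mess3, at nonresonant rates, any shortfall costs predictive accuracy that no MLP can restore.

## Appendix A. Mathematical Details of the Belief Updates

### A.1 Proof of Lemma 1

(a) Some power of $\operatorname{diag}(\rho,\rho^{-1},1)$ fixes every member of such a family, so every member is a coordinate subspace. But $T$ has positive off-diagonal entries. Hence $F_0$ maps no coordinate line or plane to another.

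(b) We use the following consequence of Benoist and Quint (2016, Lemma 14.11). Take i.i.d. invertible matrices with finitely supported law. Suppose their semigroup permutes no finite family of proper nonzero subspaces and contains a matrix with a simple dominant eigenvalue. Then the probability that their $n$-fold product sends a given nonzero vector into a given hyperplane decays exponentially, uniformly in both.

Let $R$ shift coordinates cyclically, and read labels modulo 3. The maps
$$M_t=R^{-S_t}F_{Z_t}R^{S_{t-1}}=F_{Z_t-S_t}R^{S_{t-1}-S_t}$$
are i.i.d. Their support generates a group containing $R$ and every $F_a$, so (a) gives the first hypothesis. Products of two are positive, which gives the second. Finally,
$$F_{W_n}=R^{S_0}M_0\cdots M_{1-n}R^{-S_{-n}} .$$
A union bound over the nine endpoint pairs proves (b).

(c) Given $Z_{\le-n}$, the law of $W_n$ is at most three times its unconditional law. By (b), $B=F_{W_n}(B_{-n})$ lies in any given line with probability zero. The fixed points of each nonidentity element of the countable group $\Gamma$ lie in finitely many lines. ∎

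### A.2 The boundary $|\zeta|=1/2$

Take two contexts with the same $X$ and delete their common prefix. Equality in the triangle inequality leaves only the following pairs, with $a\ne b$:
$$\zeta=\tfrac12:\quad abbb\ldots,\ baaa\ldots;\qquad\qquad \zeta=-\tfrac12:\quad aabab\ldots,\ bbaba\ldots$$
Swapping $a$ and $b$ exchanges the members of each pair. So a warp exists exactly when the first member's belief has equal $a$ and $b$ coordinates. We list those two coordinates first.

For $\zeta=1/2$, the vector $B(bbb\ldots)T$ is proportional to $(1,\tau,1)$, where $\tau$ is the unique positive solution of $\tau=(4\rho\tau+2)/(\rho\tau+5)$. The condition is $\tau=\rho$, which reduces to $(\rho-1)^2(\rho-2)=0$. Thus $\rho=2$, that is, $\alpha=1/2$.

For $\zeta=-1/2$, write $B(abab\ldots)\propto(u,1,w)$. For some $\mu>0$,
$$\mu(u,1,w)=\big(\rho(u+w),\,1+w,\,u+1\big).$$
The condition is $\rho(1+w)=u+w$. The first two coordinates then give $u=\rho^2$, $\mu=\rho+1$ and $w=\rho$. The third gives $\rho=1$, which is excluded. ∎

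## Appendix B. Proof of Proposition 2

We follow the variance-summation method of Kittle and Kogler (2026). Our version is planar, allows hidden Markov dependence, and holds the update map fixed.

### B.1 Entropy lost under addition forces local variance

Let $Y$ be a finitely supported planar variable, and let Var denote the trace of the covariance. Take a square grid of side $r$ with an independent uniform shift, and define
$$v_Y(r)=r^{-2}\,\mathbb E\operatorname{Var}(Y\mid\text{grid, cell of }Y).$$

**Lemma 3.** *For independent copies $Y_1,\dots,Y_m$ of $Y$ and an absolute constant $C$,*
$$mH(Y)-H(Y_1+\dots+Y_m)\le Cm^2\int_0^\infty v_Y(r)\frac{dr}r .$$

This is a planar form of Theorem 1.3 of Kittle and Kogler (2026). We adapt their proof, using their Lemma 2.2. That lemma states that independent finitely supported real variables $A,A'$ satisfy
$$\int_{\mathbb R}H(1[A\le a]\mid A+A')\,da\le9\big(\operatorname{disp}A+\operatorname{disp}A'\big),\tag{4}$$
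where $\operatorname{disp}$ is the mean distance between two independent copies. In the plane we use the $\ell^1$ distance.

*Proof.* Give each $Y_i$ its own Poisson process of horizontal and vertical cuts, arriving at unit rate per unit length on each axis. Let $\Psi(t)$ be the entropy of the $m$ occupied cells at time $t$, given the cuts and $\sum Y_i$. Then $\Psi(0)=0$, and $\Psi(\infty)$ is the left side of the lemma.

A new cut reveals one threshold test on one coordinate of one summand. So $\Psi'(t)$ is the conditional entropy of that test, integrated over cut positions and summed over coordinates and summands. The $Y_i$ remain independent given their cells. Discard the other coordinate of the sum, and apply (4) and the triangle inequality:
$$\Psi'(t)\le9m^2\,\mathbb E\operatorname{disp}(Y\mid\text{cell at time }t).$$

Let $\varphi(t)$ be the mean conditional variance of $Y$ in its cell at time $t$. Two points at $\ell^1$ distance $q$ remain together for a further time $s$ with probability $e^{-sq}$. Also $q=\int_0^\infty q^2e^{-sq}ds$, and $q^2$ is at most twice the squared Euclidean distance. It follows that
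$$\mathbb E\operatorname{disp}(Y\mid\text{cell at time }t)\le4\int_t^\infty\varphi(s)\,ds .$$
Thus $\Psi(\infty)\le36m^2\int_0^\infty t\varphi(t)\,dt$.

The set function $\Phi(A)=\min_c\mathbb E\big[|Y-c|^21_{Y\in A}\big]$ is increasing, and $\int\Phi(p+[0,r)^2)\,dp=r^4v_Y(r)$. Poisson cells with corner $p$ and sides $r_1,r_2$ have intensity $t^4e^{-t(r_1+r_2)}$. Enlarging each to a square of side $r=\max(r_1,r_2)$ gives
$$\int_0^\infty t\varphi(t)\,dt\le\iint\frac{120\,r^4v_Y(r)}{(r_1+r_2)^6}\,dr_1dr_2\le48\int_0^\infty v_Y(r)\frac{dr}r.\qquad∎$$

### B.2 Each block has variance at fine scales

Let $W=W_n$ and $\Theta=(G_W,S_{-n},S_0)$. By nonresonance, $b_W$ determines $W$. Refining from level $n$ to level $(1+\delta)n$ reveals at most $2\chi\delta n+O(1)$ nats. The hypothesis of Proposition 2 therefore gives $c_1,\delta>0$ and infinitely many $n$ with
$$H\big(b_W\mid\Theta,[b_W]_{(1+\delta)n}\big)\ge c_1n .$$

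A sum of $m$ copies of $b_W$ takes at most $(m+1)^{2n}$ values, since only the letter counts at each lag matter. Fix $m$ with $2\log(m+1)/m<c_1/2$. Apply Lemma 3 to each conditional law and average. The mean of the integrals $\int v(r)\,dr/r$ is then at least a constant multiple of $n$.

Scales above $|\lambda|^{(1+\delta)n}$ contribute $O(1)$, since each conditional law lies in a cell of that side. Forgetting that cell can only increase mean conditional variance. Set
$$v_n(r)=r^{-2}\,\mathbb E\operatorname{Var}(b_W\mid\Theta,\text{grid, cell of }b_W).$$
We obtain $c_2>0$ and infinitely many $n$ with
$$\int_{(1+\delta)n}^\infty v_n(|\lambda|^s)\,ds\ge c_2n .$$
The integrand vanishes for large $s$. Averaging over $s$ modulo $n$ gives a finite set $\mathcal S_n\subset[(1+\delta)n,\infty)$, whose elements differ by multiples of $n$, such that
$$\sum_{s\in\mathcal S_n}v_n(|\lambda|^s)\ge c_2.\tag{5}$$

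Now rotate the grid by an independent uniform power of $\omega$. Cyclic relabeling preserves the process, rotates $b_W$, and permutes the values of $\Theta$. So the mean conditional covariance keeps its trace and becomes invariant under rotation by $\omega$. It therefore equals $\frac12r^2v_n(r)I$.

### B.3 Many blocks smooth the same scale

Fix a large integer $J$. For each $s\in\mathcal S_n$, select the block of $n$ tokens starting at lag $J-\lfloor s\rfloor$. Give it an independent shifted and rotated grid of side $|\lambda|^s$. These blocks are disjoint. Their lags lie below $J$ by between $\delta n$ and $\max\mathcal S_n$.

Repeat this for finitely many rapidly increasing $n$, so that all blocks remain disjoint. By (5), the total
$$K=\sum_n\sum_{s\in\mathcal S_n}|\lambda|^{2(s-\lfloor s\rfloor)}v_n(|\lambda|^s)$$
can be made arbitrarily large. Once chosen, the pattern fits for every $J\ge J_0$.

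Let $\mathcal F$ record all tokens outside the blocks, together with each block's $\Theta$, grid and cell. Because $G$ is multiplicative, **$G_{W_N}$ is $\mathcal F$-measurable for every $N\ge J$**. Because $\Theta$ includes the boundary states, the blocks are independent given $\mathcal F$.

Thus, given $\mathcal F$, the variable $|\lambda|^{-J}X$ is a constant plus independent vectors, each confined to a square of side at most one. Its conditional covariance $\Sigma$ has mean $KI/2$.

In any unit direction, the conditional variance is a sum $\sum_i\eta_i$, where $\eta_i\in[0,1]$ depends only on the data of block $i$. Number the blocks in time order. The bound $(T^k)_{ab}\le(1+2|\zeta|^k)/3$ gives
$$\operatorname{Cov}(\eta_i,\eta_j)\le2|\zeta|^{|i-j|-1}\,\mathbb E\eta_i\,\mathbb E\eta_j\qquad(i\ne j).$$
So the sum has variance $O(K)$. Three directions determine $\Sigma$, and Chebyshev's inequality gives $\Sigma\succeq KI/4$ with probability $1-O(1/K)$.

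Fix $\ell$ and choose the pattern with $K\ge|\lambda|^{-4\ell}$. Let $k$ be the least integer with $|\lambda|^{2k}K\le1$, and put $j=J-k$. Below, $C$ is independent of $\ell$, $K$ and $J$.

The mean conditional variance of $|\lambda|^{-j}X$ is at most one, so $H([X]_j\mid\mathcal F)\le C$.

For independent centered planar vectors $\xi_i$ with total covariance $\Sigma$, the Gaussian approximation to their sum has error at most $C\sum_i\mathbb E|\Sigma^{-1/2}\xi_i|^3$ on convex sets (Bentkus, 2005). When $\Sigma\succeq KI/4$, this is $O(K^{-1/2})$. Every cell of level $j+\ell$ then has conditional probability at most $C|\lambda|^{2\ell}$. Hence $H([X]_{j+\ell}\mid\mathcal F)\ge2\chi\ell-C$.

For $J_0\le j+k\le N$, these two bounds give
$$H([X]_{j+\ell}\mid[X]_j,G_{W_N})\ge H([X]_{j+\ell}\mid[X]_j,\mathcal F)\ge2\chi\ell-C .$$
Sum over $j$ in steps of $\ell$. The grids need not be nested, but this costs at most $\log4$ per step. We obtain
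$$H([X]_N\mid G_{W_N})\ge N(2\chi-C/\ell)-O_\ell(1).$$
Let $N\to\infty$ and then $\ell\to\infty$. Counting cells gives the matching upper bound. ∎

## Appendix C. Proof of Theorem 3

**The Dirichlet limit.** Given the hidden path, tokens are independent and $\mathbb E[e_{Z_t}\mid S_t]=\pi+\varepsilon(e_{S_t}-\pi)$. Hence
$$V-(1-\zeta)\sum_n\zeta^ne_{S_{-n}}\to0\quad\text{in }L^2 .$$
Read backwards, the chain is resampled uniformly after independent geometric times $\tau$ of mean $1/(1-\zeta)$. The variable $\zeta^\tau$ converges in law to a uniform variable. Its mean is at most $1/2$, so the mean weight remaining after $k$ resamplings is at most $2^{-k}$.

The sum therefore converges to the stick-breaking representation of $Q$ (Sethuraman, 1994), with $S_0$ labeling the first stick. Thus $(V,S_0)\Rightarrow(Q,S)$, where $\Pr(S=i\mid Q)=Q_i$. Given $S=i$, the law of $Q$ is $\mathrm{Dirichlet}(\pi+e_i)$. With $\psi$ the digamma function,
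$$3\,\mathbb E\big[Q_i\log(Q_i/Q_j)\big]=\psi(\tfrac43)-\psi(\tfrac13)=3\qquad(i\ne j).\tag{6}$$

**The information budget.** The chain rule and the Markov property give
$$n\,I(S_{-1},Z_0;X\mid S_0)=I(S_{-n},\dots,S_{-1},W_n;X\mid S_0)\le I(W_n;X)+\log3 .$$
By Lemma 2,
$$I(S_{-1};X\mid S_0)+I(Z_0;X\mid S_{-1},S_0)\le2\chi=6x+O(x^2).\tag{7}$$

Let $\nu_j$ be the law of $V$ given $S_0=j$, and $\nu_{ij}$ its law given $S_{-1}=i$ and $S_0=j$. By symmetry, the first term of (7) is at least $2x\,\mathrm{KL}(\nu_{ij}\|\nu_j)$ for any $i\ne j$. So
$$\limsup_{x\to0}\mathrm{KL}(\nu_{ij}\|\nu_j)\le3.\tag{8}$$

The second term of (7) tends to zero. By Pinsker's inequality, the law of $V$ given $S_{-1}=i$ and $Z_0=a$ approaches $\nu_{ii}$ in total variation, for each $a$. Every $\nu_{ij}$ is a mixture of these three laws, and $\nu_{ii}$ is within $O(x)$ of $\nu_i$. Thus $\nu_{ij}-\nu_i\to0$ in total variation.

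**The limit exhausts the budget.** Put $\hat B=\mathbb E[B\mid X]=\Pr(S_0\mid V)$. The pair $(V,\hat B)$ is bounded. Let $(Q,\hat Q)$ be any subsequential limit in law. Then $\mathbb E[\hat Q\mid Q]=Q$.

Under $\nu_{ij}$ and $\nu_j$, the pair has limiting densities $3\hat Q_i$ and $3\hat Q_j$ relative to the law of $(Q,\hat Q)$. Lower semicontinuity of relative entropy and (8) give the first inequality below. The log-sum inequality, conditional on $Q$, gives the second:
$$3\ \ge\ 3\,\mathbb E\big[\hat Q_i\log(\hat Q_i/\hat Q_j)\big]\ \ge\ 3\,\mathbb E\big[Q_i\log(Q_i/Q_j)\big].$$
By (6), equality holds throughout. This forces $\hat Q_iQ_j=\hat Q_jQ_i$ for all $i\ne j$, so $\hat Q=Q$. Hence $\hat B-V\to0$ in probability.

**The constants.** Any fixed window has a constant hidden state with probability tending to one, and a long such window identifies that state. Thus $B-e_{S_0}\to0$ in probability and $h\to H(\alpha,\beta,\beta)$. Since $H(Z_1\mid X)=\mathbb EH(\pi+\varepsilon\zeta(\hat B-\pi))$, the limit of $\Delta$ follows.

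That limit is the mean relative entropy of $\pi+\varepsilon(e_S-\pi)$ with respect to $\pi+\varepsilon(Q-\pi)$. As $Q_S\sim\mathrm{Beta}(\frac43,\frac23)$, Pinsker's inequality bounds it below by
$$2\varepsilon^2\,\mathbb E(1-Q_S)^2=\tfrac{10}{27}\varepsilon^2 .$$
Finally,
$$\mathbb E\|B-\hat B\|^2=\mathbb E\|B\|^2-\mathbb E\|\hat B\|^2\to1-\mathbb E\|Q\|^2=\tfrac13,$$
while $\mathbb E\|B-\pi\|^2\to\frac23$. ∎
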